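\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\hR}{\hat{\mathcal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bm\theta}
\newcommand{\bx}{\bm x}

\begin{document}
\title{Regularized Gradient Descent Finds the Optimal Quantum Comb:\\
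Training and Generalization of Data Re-uploading Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data re-uploading quantum neural network (QNN) is a quantum comb whose slots hold
encoding gates. The best comb therefore limits what any QNN can achieve with those
gates, whatever its size. We prove that gradient training reaches this limit. For any
$m$ training examples and any $Q$ single-qubit encoding gates, perturbed gradient
descent on a fixed circuit of Pauli rotations with $\lfloor\log_2m\rfloor+3$ qubits
comes within $\eps$ of the least empirical risk of all combs in
$\mathrm{poly}(m,Q,1/\eps)$ steps, from every initial circuit. The objective is changed
only by a weak log-determinant term at each layer and a small perturbation of the input
states. The key fact is that every suboptimal circuit then has a direction of negative
curvature. The number of qubits is optimal to leading order as $\eps\to0$. Without the
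change, spurious local minima exist at every width, and gradient descent from a random
circuit can take $2^{\Omega(Q)}$ steps. We also bound the generalization gap of all
combs by a single data-dependent effective dimension. For angle encodings, the trained
network attains the minimax excess risk up to a factor $\sqrt{\log m}$.
\end{abstract}

\section{Introduction}

Quantum machine learning models for classical data must load the data through quantum
gates. In a \textit{data re-uploading} quantum neural network (QNN)~\cite{perez}, these
encoding gates alternate with trainable blocks. The model thus learns how to encode its
input as well as how to measure it~\cite{jerbi}. Its output is a polynomial of high
degree in the blocks, and training it is a deep non-convex problem.

Zhu, Yao, Liu and Wang~\cite{zhu} observed that such a network is a sequential
\textit{quantum comb}~\cite{cdp}. They used this description to derive a generalization
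bound for stochastic gradient descent, which is exponential in the training time. They
also proposed optimizing over general combs by semidefinite programming, in order to
identify optimal QNNs and the limits of their generalization.

The general comb is a demanding benchmark. It includes every circuit that uses the given
encoding gates in the given order, with any number of qubits, other gates and
intermediate measurements. Its Choi matrix has size exponential in the number of slots,
and it has no bound on its number of parameters. It is therefore not clear that a small
network trained by a local optimizer can compete with it, or what governs the
generalization of a network that does.

This paper answers both questions. Our contributions are the following.
\begin{itemize}
\item We show that a weak log-determinant term at each layer gives every suboptimal
circuit a direction of inverse-polynomial negative curvature
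(cf.\ Sec.~\ref{sec:landscape}). Perturbed gradient descent on
$\log_2m+\cO(1)$ qubits then reaches the optimum over all combs in polynomial time
(cf.\ Sec.~\ref{sec:gd}). The data, the encoding gates, the depth and the initial
circuit are arbitrary. In particular, the optimal risk need not be zero.
\item We bound the Rademacher complexity of all combs from above and below by one
effective dimension of the data (cf.\ Sec.~\ref{sec:gen}). This gives a bound on the
population risk of the trained network that does not involve the number of parameters
or iterations.
\item We show that width alone does not suffice (cf.\ Sec.~\ref{sec:examples}). The
unregularized risk has spurious local minima at every width, and on a one-dimensional
task the regularizer reduces the training time from exponential to polynomial. We also
show that about $\log_2m$ qubits are necessary.
\end{itemize}

\subsection{Related Work}

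Training a general variational circuit is NP-hard, even on logarithmically many
qubits~\cite{bittel}, and underparameterized circuits have many
traps~\cite{youwu,anschuetz}. Benign landscapes and convergence theorems are known when
a single overparameterized unitary acts on fixed input states
\cite{rabitz,larocca,you}, although objectives with several terms can already have
traps~\cite{ge}. Other guarantees cover wide circuits that stay close to their
linearization~\cite{girardi} and circuits with a constant number of
parameters~\cite{sakos}. Random re-uploading models are known to suppress high
frequencies~\cite{barthe}, which is the mechanism behind our exponential lower bound,
and numerical work finds better conditioning in circuits with an
ancilla~\cite{poppel}. Gradient training of combs~\cite{mo} and of quantum query
algorithms~\cite{varqqa} has been used successfully as a heuristic. We know of no
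earlier theorem that it reaches the optimum.

The closest mathematical precedent is the semidefinite program of Barnum, Saks and
Szegedy~\cite{bss}. They describe a query algorithm on $m$ inputs by the Gram matrices
of its intermediate states. Their construction already shows that the optimum is a
convex problem of polynomial size, and that a workspace of dimension polynomial in the
problem size can represent it. Our result concerns local optimization of the circuit
itself. We borrow from the Burer--Monteiro method the idea that an unused direction
turns a second-order condition into a dual certificate~\cite{bm,journee,bvb}. Those
analyses of second-order points assume regular constraints. For a comb, regularity fails
when an intermediate Gram matrix loses rank, and we restore it by an induction along the
causal order. Log-determinant terms have been used to spread classical
representations~\cite{mcr}. Our saddle-escape lemma adapts the coupling argument of Jin
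et al.~\cite{jin}.

Existing generalization bounds for QNNs depend on the number of trainable
gates~\cite{caro22}, the number of frequencies~\cite{caro21}, the stability of the
optimizer~\cite{zhu,yang}, or the learned parameters~\cite{pacbayes}. Banchi, Pereira
and Pirandola~\cite{banchi} bound the gap of a \emph{fixed} encoding through the
spectrum of its average state. Our bound is spectral too, but holds for all trainable
encodings at once. Its proof uses the optimal-design argument of Kiefer and
Wolfowitz~\cite{kw}.

\section{Preliminary}

\subsection{Quantum computing basics and notations}

\textbf{Notations.}\quad For matrices, $\|\cdot\|_p$ is the Schatten $p$-norm,
$\langle A,B\rangle=\tr[A^\dagger B]$, and $A^+$ is the pseudo-inverse. For vectors,
$\|\cdot\|$ is the Euclidean norm. For a tuple of matrices,
$\|X\|^2=\sum_t\|X_t\|_2^2$. Tensor factors equal to the identity are omitted.

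\noindent\textbf{Registers.}\quad A circuit acts on a slot register $\CC^d$ and an
ancilla $\CC^r$, of total dimension $n=dr$ and with basis $\ket0,\dots,\ket{n-1}$. We
take $d\ge2$ to be a power of two, and likewise $r$ for the circuit being trained. The
observable $\cM$ is Pauli $Z$ on the first qubit of the slot register.

\subsection{Quantum Neural Network}

Let $V_1(\bx),\dots,V_Q(\bx)$ be unitaries on $\CC^d$ that depend on the input $\bx$ in
any measurable way. A QNN with unitary blocks $U=(U_0,\dots,U_Q)$ outputs
\begin{equation}\label{eq:model}
f(U,\bx)=\bra{\psi(\bx)}\cM\ket{\psi(\bx)},\qquad
\ket{\psi(\bx)}=U_QV_Q(\bx)U_{Q-1}\cdots U_1V_1(\bx)U_0\ket0 .
\end{equation}
In \textit{angle encoding}, each of $D$ features is uploaded $L$ times, so $d=2$ and
$Q=LD$. Each gate is $\mathrm{diag}(1,e^{ix^{(j)}})$ for some feature $j$. Any Pauli
rotation has this form up to a global phase and a fixed change of basis.

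The blocks that we train consist of an arbitrary fixed unitary followed by $B$ sweeps
through the $n^2$ Pauli strings $P$:
\begin{equation}\label{eq:ansatz}
U_t(\bt)=\Big(\prod_{b=1}^B\prod_P e^{-i\theta_{t,b,P}P/\sqrt{nB}}\Big)U_t^{\rm init}.
\end{equation}
There are $K=(Q+1)Bn^2$ parameters, and $\bt=0$ gives the initial circuit. Each factor
compiles into one trainable single-qubit rotation and Clifford gates.

\paragraph{Basic setup.} The training set is $S=\{(\bx_i,y_i)\}_{i=1}^m$. The loss
$\ell(\cdot,y)$ is a $C^3$ function. On $[-1,1]$ it is convex, takes values in $[0,1]$,
and has its first three derivatives bounded by $1$ in absolute value. Examples are
$(f-y)^2/4$ for $|y|\le1$, and $(1-yf)/2$ for $y=\pm1$, which is the probability that
one shot gives the wrong label. We write $\hR=\frac1m\sum_i\ell(f(\bx_i),y_i)$ for the
empirical risk and $\cR$ for the population risk.

\section{Main Result}

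We first describe combs by their Gram matrices in Section~\ref{sec:comb}. We then state
the landscape theorem in Section~\ref{sec:landscape}, the training guarantee in
Section~\ref{sec:gd}, and the generalization bound in Section~\ref{sec:gen}.

\subsection{Quantum Combs and Their Gram Matrices}\label{sec:comb}

The outputs of sequential combs $\cC$ with $Q$ slots are exactly the functions
\eqref{eq:model} with $r$ finite but unrestricted (Appendix~\ref{app:comb}). They
include networks that apply the encoding gates in parallel on different qubits, and
networks with data-independent noise. Our benchmark is $\inf_{\cC}\hR(\cC)$.

During training we allow example $i$ to start from a state $\ket{\phi_i}\in\CC^n$ in
place of $\ket0$, and write $\hR_\phi$ for the resulting empirical risk. A
\textit{competitor} is any circuit with an ancilla $\CC^{r'}\supseteq\CC^r$, run on the
same input states. Let $\Phi_t$ and $\Psi_t=U_t\Phi_t$ be the matrices whose $i$-th
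columns are the states of example $i$ before and after block $t$, divided by $\sqrt m$.
The Gram matrix and the average state at layer $t$ are
\begin{equation}
G_t=\Phi_t^\dagger\Phi_t=\Psi_t^\dagger\Psi_t,\qquad \rho_t=\Phi_t\Phi_t^\dagger .
\end{equation}
Both have trace one, and they have the same nonzero eigenvalues. We write
$\Phi'_t,\Psi'_t,G'_t$ for the matrices of a competitor.

\begin{definition}[Spanning inputs]
Let $\Pi_t$ project onto the sum of the ranges of $G_t'$ over all competitors. The
inputs are $(R,\kappa)$-spanning if $\operatorname{rank}\Pi_t\le R$ for all $t$, and one
competitor satisfies $G'_t\succeq\kappa\Pi_t$ for all $t=0,\dots,Q$.
\end{definition}

A small perturbation makes every training set spanning. For well-spread data none is
needed.

\begin{proposition}\label{prop:span}
\emph{(a)} Let $n>m$ and $\eps\in(0,1)$. For any training set and encoding gates, the
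\emph{tagged} inputs
\begin{equation}\label{eq:tag}
\ket{\phi_i}=\sqrt{1-\eps^2}\,\ket0+\eps\ket i
\end{equation}
are $(m,\eps^2/m)$-spanning, and $|\hR_\phi-\hR|\le2\eps$ for every competitor.

\noindent\emph{(b)} For angle encoding, let $R=(L+1)^D$. Suppose that the matrix with
entries $\frac1m\sum_ie^{i(\bm k-\bm k')\cdot\bx_i}$, for
$\bm k,\bm k'\in\{0,\dots,L\}^D$, is at least $cI$ with $c>0$. Then the untagged inputs
$\ket{\phi_i}=\ket0$ are $(R,c/R)$-spanning.
\end{proposition}

\subsection{Landscape of Regularized QNNs}\label{sec:landscape}

Given $(R,\kappa)$-spanning inputs and $\eps\in(0,1)$, we train on
\begin{equation}\label{eq:F}
F(U)=\hR_\phi(U)-\mu\sum_{t=1}^Q\log\det\Big(I+\frac{\rho_t}{\lambda}\Big),
\qquad \mu=\frac{\eps}{QR},\quad\lambda=\frac{\mu\kappa}{10}.
\end{equation}
The regularizer rewards circuits that keep the examples distinguishable at every layer.
Its total size is at most $\eps\log(1+1/\lambda)$. We write $\nabla F(U)$ and
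$\nabla^2F(U)$ for the gradient and Hessian at $X=0$ of
$X\mapsto F(e^{X_0}U_0,\dots,e^{X_Q}U_Q)$, where the $X_t$ are anti-Hermitian.

\begin{theorem}[Suboptimal circuits have negative curvature]\label{thm:land}
Suppose the inputs are $(R,\kappa)$-spanning and $r>dR$. Let
\begin{equation}
\gamma=\frac{\eps\lambda}{2(Q+1)}=\frac{\eps^2\kappa}{20\,Q(Q+1)R}.
\end{equation}
If $\nabla^2F(U)\succeq-\gamma I$, then $\hR_\phi(U)\le\hR_\phi(U')+2\eps$ for every
competitor $U'$.
\end{theorem}

No condition on the gradient is needed, and $\gamma$ does not depend on $d$ or $r$.

\medskip\noindent\textit{Proof Sketch.} The full proof is in Appendix~\ref{app:main}.
Since $r>dR$, at each layer some ancilla vector is unused by all examples. Fix one
ancilla component of a competitor's states at layer $t$. If $G_t$ has the largest
possible rank, a small change of $U_t$ writes this component into the unused direction,
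for all examples at once. It then passes through the next encoding gate. If $G_{t+1}$
also has the largest possible rank, a small change of $U_{t+1}$ removes it again.

This perturbation has no first-order effect. Summed over the competitor's components, its
second-order effect on $F$ is
\begin{equation}\label{eq:sketch}
\tr[\Gamma_{t+1}G'_{t+1}]-\tr[\Gamma_tG'_t]-\mu\tr[(G_{t+1}+\lambda I)^{-1}G'_{t+1}].
\end{equation}
Here the matrices $\Gamma_t$ come from backpropagation and act as dual variables. The
sum over $t$ telescopes, and convexity of the loss then compares the two risks.

It remains to control the ranks. At the first layer whose Gram matrix is nearly
deficient, we insert the spanning competitor and do not remove it. The regularizer of
that layer gains order $\mu\kappa/\lambda$. The later regularizers cannot cancel the
gain, because $\log\det(I+\Phi\Phi^\dagger/\lambda)$ is plurisubharmonic in $\Phi$. This
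contradicts the assumption on the Hessian. \hfill$\blacksquare$

\subsection{Global Convergence of Gradient Descent}\label{sec:gd}

Let $g(\bt)=F(U(\bt))$. \textit{Perturbed gradient descent} starts at $\bt=0$ and works
in rounds. A round adds to $\bt$ a uniformly random vector from the ball of radius
$r_0$, and then takes $J$ steps
\begin{equation}\label{eq:gd}
\bt\leftarrow\bt-\eta\,(\nabla g(\bt)+\bm e),\qquad\|\bm e\|\le\nu .
\end{equation}
The errors $\bm e$ are otherwise arbitrary. After $T$ steps in total, the algorithm
returns the iterate $\hat\bt$ with the least empirical risk $\hR$, evaluated to accuracy
$\eps/2$. The returned network is used without tags.

\begin{theorem}[Gradient descent finds the optimal comb]\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $r>dm$, and train on the tagged inputs~\eqref{eq:tag}.
There are values of $B,J,T,1/\eta,1/r_0,1/\nu$, all at most
$\mathrm{poly}(n,Q,1/\eps,\log(2/\delta))$, with the following property. For every
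training set of size $m$, all encoding gates and every initial circuit, with probability
at least $1-\delta$,
\begin{equation}
\hR(\hat\bt)\le\inf_{\cC}\hR(\cC)+7\eps .
\end{equation}
The same holds without tags if the untagged inputs are $(R,\kappa)$-spanning and $r>dR$.
In that case the polynomial also depends on $1/\kappa$, but not on $m$.
\end{theorem}

The smallest admissible $r$ gives $n\le2d^2m$. For single-qubit encoding gates, the
circuit has $\lfloor\log_2m\rfloor+3$ qubits.

\medskip\noindent\textit{Proof Sketch.} With enough sweeps, the rotations in each sweep
stay close to the identity throughout training. The map $\bt\mapsto U(\bt)$ then has a
well-conditioned derivative. By Theorem~\ref{thm:land}, at every suboptimal iterate $g$
has a large gradient or negative curvature. In both cases a round lowers $g$ by an
inverse-polynomial amount in expectation. Since $g$ is bounded, this cannot continue for
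long. See Appendix~\ref{app:main}. \hfill$\blacksquare$

\medskip
The gradients can be measured. The state $\rho_t$ is prepared by running the circuit up
to slot $t$ on a random training example, and the derivative of its log-determinant term
is $\tr[(\rho_t+\lambda I)^{-1}\partial\rho_t]$. The parameter-shift rule and tomography
in dimension $n$ therefore reach accuracy $\nu$, with high probability, using
polynomially many shots.

\subsection{Generalization Error Bound and its Implications}\label{sec:gen}

The statistical cost of optimizing over all combs depends on how far a comb can spread
the data. We define the \textit{comb dimension} of the untagged sample as the largest
effective dimension of a final average state,
\begin{equation}
\cN_S=\sup_{\cC}\ \tr\big[\rho_Q(\rho_Q+I/m)^{-1}\big].
\end{equation}
It does not depend on the labels. Let
$\mathfrak R_S=\EE_\sigma\sup_{\cC}\frac1m\sum_i\sigma_if(\cC,\bx_i)$, where the
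$\sigma_i$ are independent uniform signs.

\begin{theorem}[Complexity of all combs]\label{thm:rad}
For every sample and all encoding gates,
\begin{equation}
4\Big(\frac{\cN_S}{m}\Big)^2\le\mathfrak R_S\le4\sqrt{\frac{\cN_S\log(2m)}{m}} .
\end{equation}
\end{theorem}

\begin{corollary}[Population risk of the trained QNN]\label{cor:risk}
Let $S$ be drawn i.i.d.\ from any distribution, and set
$\mathcal G=8\sqrt{\cN_S\log(2m)/m}+3\sqrt{\log(4/\delta)/(2m)}$. With probability at
least $1-2\delta$, the network trained as in Theorem~\ref{thm:main} satisfies
\begin{equation}
|\cR(\hat\bt)-\hR(\hat\bt)|\le\mathcal G
\qquad\text{and}\qquad
\cR(\hat\bt)\le\inf_{\cC}\cR(\cC)+7\eps+2\mathcal G .
\end{equation}
\end{corollary}

\paragraph{Optimal number of samples.} For angle encoding, $\rho_Q$ has rank at most
$(L+1)^D$. With $\eps=m^{-1/2}$, the excess risk is therefore
$\cO(\sqrt{(L+1)^D\log(2m)/m})$ at fixed confidence. Combs also realize every labeling
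of a grid of $(L+1)^D$ points (Appendix~\ref{app:comb}). For the loss $(1-yf)/2$, the
standard lower bound for a shattered set~\cite[Ch.~14]{dgl} then gives every learner an
expected excess risk $\Omega(\min\{1,\sqrt{(L+1)^D/m}\})$ on some distribution. So the
trained network is minimax optimal up to $\sqrt{\log m}$.

\paragraph{Adaptation to the data.} The comb dimension can be far smaller than the
number of frequencies. Suppose $k$ balls of radius $\varrho$ cover the sample in the
metric $\sum_t\|V_t(\bx)-V_t(\bx')\|_\infty$. For any comb, all but $\varrho^2$ of the
trace of $\rho_Q$ lies in the span of the $k$ states of the centers. Hence
$\cN_S\le k+m\varrho^2$.

\paragraph{Variational search for query algorithms.} Take $V_t(\bx)$ to be the query
oracle of a bit string and $S$ to be the truth table of a partial Boolean function.
Theorem~\ref{thm:main} then finds a $Q$-query algorithm whose average error is within
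$7\eps$ of the least possible, in time polynomial in the size of the table, $Q$ and
$1/\eps$. This is a guarantee for a regularized form of the method of~\cite{varqqa}.

\section{Analytical Examples}\label{sec:examples}

Three examples show the roles of the regularizer and of the ancilla. All use angle
encoding, untagged inputs and the loss $(1-yf)/2$. The proofs are in
Appendix~\ref{app:examples}.

\paragraph{Traps at every width.} Upload three features $\bx\in\{0,\pi\}^3$ once each,
in order, with label $y=e^{ix^{(1)}}e^{ix^{(3)}}$. Let $S$ contain each positive example
twice and each negative example once.

\begin{proposition}\label{prop:trap}
For every ancilla of at least one qubit, $\min_U\hR(U)=0$. However, the identity blocks
have risk $1/3$, and $\hR(U)\ge1/3$ whenever $\max_t\|U_t-I\|_\infty\le1/300$.
\end{proposition}

\paragraph{Exponential training time.} Upload one feature $Q$ times. Let $S$ consist of
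$x_j=\pi j/Q$ with labels $y_j=(-1)^j$, for $0\le j<2Q$. A single qubit can output
$\cos(Qx)$, so the optimal risk is zero.

\begin{theorem}\label{thm:slow}
Let the $U_t^{\rm init}$ be independent and Haar distributed, with any $r$ and $B$. Let
$\bt_{j+1}=\bt_j-\eta_j\nabla\hR(\bt_j)+\bm\xi_j$ with $\eta_j\ge0$, where $\bt_0$ and
the perturbations $\bm\xi_j$ are independent of the initial circuit. If $T\ge1$ and
\begin{equation}
\sum_{j<T}\max\{1,\eta_j\}\le\frac{2^{Q/4}}{8n^2(Q+1)},
\end{equation}
then with probability at least $1-2^{-Q/4}$ we have
$\hR(\bt_j)\ge\frac12-2^{2-Q/2}$ for all $j\le T$.
\end{theorem}

Proposition~\ref{prop:span}(b) applies to these two examples, with $c=2/3$ and $c=1$.
Theorem~\ref{thm:main} thus solves both in polynomial time without tags. In the second
example it does so with $n=\cO(Q)$, where the same algorithm on the same circuit with
$\mu=0$ needs $2^{\Omega(Q)}$ steps.

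\paragraph{Number of qubits.} Fewer qubits cannot in general represent the optimum. Let
$H_2$ be the binary entropy.

\begin{proposition}\label{prop:width}
For infinitely many $m$ there is a training set with $\inf_\cC\hR(\cC)=0$ on which every
circuit with $\hR\le\eps\le1/2$ has at least
$(1-H_2(\eps))(\log_2m-\log_2\log_2m)$ qubits.
\end{proposition}

\section{Conclusion and Future Work}

The optimum over all quantum combs is attainable by gradient training. Logarithmically
many qubits give room to test any competing comb by local perturbations, and a weak
regularizer keeps those perturbations available at every layer. The generalization of the
resulting network is governed by the comb dimension of the data.

The result has limits. The polynomials in Theorem~\ref{thm:main} have high degree, and we
have not tested the method numerically. Circuits on $\cO(\log m)$ qubits can be simulated
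classically, so the theorem gives no quantum speedup. It also leaves open whether the
tags can be dropped for all data, and whether an ancilla of dimension polynomial in
$\cN_S$ suffices in place of one of order $m$. Finally, our proof needs the trained
circuit to be unitary, and an extension to noisy encoding gates would require new ideas.

\newpage
\appendix
\begin{center}\textbf{\large Appendix}\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

The main symbols are collected here.
\begin{center}
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\ \midrule
$m$, $Q$ & Numbers of examples and of encoding gates\\
$d$, $r$, $n=dr$ & Slot, ancilla and total dimension\\
$B$, $K$ & Sweeps per block and total number of parameters\\
$\Phi_t$, $\Psi_t$ & Matrices of states before and after block $t$\\
$G_t$, $\rho_t$ & Gram matrix and average state at layer $t$\\
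$\Pi_t$, $R$, $\kappa$ & Projector and parameters of the spanning condition\\
$\mu$, $\lambda$, $\gamma$ & Weight and scale of the regularizer, and curvature threshold\\
$J$, $T$ & Steps per round and steps in total\\
\bottomrule
\end{tabular}
\end{center}

\section{Auxiliary Lemmas}

\paragraph{Lemmas on parameterized quantum gates.} Set
\begin{equation}
\alpha=\sqrt{(Q+1)n},\qquad\beta=11(2\alpha/\lambda)^3,\qquad
\gamma_1=\frac{\gamma}{16\sqrt n\,\alpha^2}.
\end{equation}
None of these depends on $B$. Note that $\kappa\le1$, $\lambda\le1$ and $\mu Q\le1$.

\begin{lemma}[Smoothness]\label{lem:smooth}
The first three derivatives of $g$ have operator norm at most $\beta$ on $\mathbb R^K$.
\end{lemma}
\begin{proof}
Differentiate along a unit vector $\bm v$. Since $\sum_k|v_k|/\sqrt{nB}\le\alpha$, the
Leibniz rule bounds the $j$-th derivative of each intermediate state by $\alpha^j$.
Hence $|f^{(j)}|\le(2\alpha)^j$ and $\|G_t^{(j)}\|_1\le(2\alpha)^j$. For $j\le3$, the
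chain rule bounds the $j$-th derivative of $\hR_\phi$ by $5(2\alpha)^j$. With
$W=(G+\lambda I)^{-1}$, the derivatives of $\log\det(I+G/\lambda)$ are
\[
\tr[WG^{(1)}],\qquad\tr[WG^{(2)}-(WG^{(1)})^2],\qquad
\tr[WG^{(3)}-3WG^{(1)}WG^{(2)}+2(WG^{(1)})^3].
\]
The $j$-th is at most $6(2\alpha/\lambda)^j$ in absolute value. Finally, a symmetric
multilinear form on a Euclidean space attains its norm on the diagonal.
\end{proof}

\begin{lemma}[From blocks to parameters]\label{lem:transfer}
Suppose $\|\bt\|\le\sqrt B/(4n^{3/2})$ and $\nabla^2F(U(\bt))$ has an eigenvalue below
$-\gamma$. Then $\|\nabla g(\bt)\|\ge\gamma_1$, or $\nabla^2g(\bt)$ has an eigenvalue at
most $-\gamma_1$.
\end{lemma}
\begin{proof}
For $\bm v\in\mathbb R^K$ let $X_t(\bm v)=(\partial_{\bm v}U_t)U_t^\dagger$. Then
\[
X_t(\bm v)=\frac1{\sqrt B}\sum_{b=1}^BO_b\,\mathcal T_b(\bm v_{t,b})\,O_b^\dagger,\qquad
\mathcal T_b(\bm u)=-\frac{i}{\sqrt n}\sum_Pu_P\,O_{b,P}PO_{b,P}^\dagger .
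\]
Here $O_b$ is the product of the sweeps to the left of sweep $b$, and $O_{b,P}$ is a
product of rotations within sweep $b$. We have
$\|O_{b,P}-I\|_\infty\le n\|\bt\|/\sqrt{nB}\le1/(4n)$. So each of the $n^2$ columns of
$\mathcal T_b$ is within $1/(2n)$ of $-iP/\sqrt n$, and these matrices form an
orthonormal basis of the anti-Hermitian matrices. Thus $\mathcal T_b$ is within $1/2$ of
an isometry and $\|\mathcal T_b^{-1}\|\le2$.

Given a tuple $X$, the choice
$\bm v_{t,b}=B^{-1/2}\mathcal T_b^{-1}(O_b^\dagger X_tO_b)$ has $X(\bm v)=X$ and
$\|\bm v\|\le2\|X\|$. In particular, $\|\nabla F\|\le2\|\nabla g\|$.

Now take a unit $X$ with $\nabla^2F[X,X]<-\gamma$, and the corresponding $\bm v$. We have
$U_t(\bt+s\bm v)=\exp(sX_t+\frac{s^2}2X^{(2)}_t+\cO(s^3))U_t(\bt)$, where $X_t^{(2)}$ is
the anti-Hermitian part of $(\partial^2_{\bm v}U_t)U_t^\dagger$. The Leibniz rule gives
$\|X^{(2)}\|\le\sqrt n\,\alpha^2\|\bm v\|^2\le4\sqrt n\,\alpha^2$. If
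$\|\nabla g\|<\gamma_1$, then
\[
\nabla^2g[\bm v,\bm v]=\nabla^2F[X,X]+\nabla F[X^{(2)}]
\le-\gamma+8\gamma_1\sqrt n\,\alpha^2=-\gamma/2 .
\]
So $\nabla^2g$ has an eigenvalue at most $-\gamma/8\le-\gamma_1$.
\end{proof}

\paragraph{A lemma on perturbed gradient descent.} The next proof follows the method
of~\cite{jin} and allows arbitrary bounded errors. For an integer $J\ge\beta/\gamma_1$,
set
\begin{equation}\label{eq:hyper}
\eta=\frac1\beta,\qquad\Delta=\frac1{1024J^3},\qquad r_0=\frac\Delta{16},\qquad
w=\frac{r_0}{2\sqrt K},\qquad\nu=\frac w{8J}.
\end{equation}

\begin{lemma}[Progress in one round]\label{lem:escape}
Suppose $(1+\gamma_1/\beta)^J\ge1/w$. Let a round start from a point $\bar\bt$ at which
the conclusion of Lemma~\ref{lem:transfer} holds. Then its last iterate satisfies
$\EE g(\bt_J)\le g(\bar\bt)-\beta\Delta/4$.
\end{lemma}
\begin{proof}
Let $\bt_0$ be the perturbed point and $\bm d_j=\bt_{j+1}-\bt_j$. By smoothness,
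\[
g(\bt_{j+1})-g(\bt_j)\le-\tfrac\beta2\|\bm d_j\|^2+\nu\|\bm d_j\|
\le-\tfrac\beta4\|\bm d_j\|^2+\nu^2/\beta .
\]
Since $g(\bt_0)\le g(\bar\bt)+\beta r_0$ and $J\nu^2\le r_0$,
\begin{equation}\label{eq:descent}
g(\bt_J)\le g(\bar\bt)+\frac{\beta\Delta}8-\frac\beta4\sum_{j<J}\|\bm d_j\|^2 .
\end{equation}
Let $a=1/(8J)$, and say that a run \emph{escapes} if $\|\bt_j-\bar\bt\|>a$ for some
$j\le J$. For such a run, Cauchy--Schwarz gives
$\sum_j\|\bm d_j\|^2\ge(a/2)^2/J=4\Delta$. By \eqref{eq:descent}, it suffices to show
that the run escapes with probability at least $1/2$.

If $\|\nabla g(\bar\bt)\|\ge\gamma_1$, then
$\|\bt_1-\bar\bt\|\ge\gamma_1/\beta-3r_0$. In this case we use the smaller of the two
scales directly, as follows. Suppose the run does not escape and let
$\bm u=\nabla g(\bar\bt)$. We always have
$\|\bm d_0\|\ge(\|\bm u\|-\beta r_0-\nu)/\beta\ge\gamma_1/\beta-2r_0$. Since
$J\ge\beta/\gamma_1$, this gives $\|\bt_1-\bar\bt\|\ge1/J-3r_0>a$, a contradiction.

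Otherwise, let $H=\nabla^2g(\bar\bt)$ and let $\bm v$ be a unit eigenvector for its least
eigenvalue. Then $(I-H/\beta)\bm v=q\bm v$, where
$q=\|I-H/\beta\|_\infty\ge1+\gamma_1/\beta$. Suppose two runs, with any admissible
errors, start at points that differ by $\omega\bm v$ with $|\omega|\ge w$, and neither
escapes. Their differences $\bm z_j$ satisfy
\[
\bm z_{j+1}=(I-H/\beta)\bm z_j+\bm u_j,\qquad\|\bm u_j\|\le a\|\bm z_j\|+2\nu .
\]
By induction on $j\le J$,
\[
\|\bm z_j-q^j\omega\bm v\|\le\sum_{k<j}q^{j-1-k}\big(\tfrac32aq^k|\omega|+2\nu\big)
\le\big(\tfrac3{16}+\tfrac14\big)q^j|\omega|\le\tfrac12q^j|\omega| .
\]
Thus $\|\bm z_J\|\ge1/2>2a$, a contradiction. So the starting points that admit a
non-escaping run form a compact set that meets each line parallel to $\bm v$ in a set of
diameter at most $w$. The ratio of the volumes of the unit balls in dimensions $K-1$ and
$K$ is at most $\sqrt K$. Hence this set has probability at most $w\sqrt K/r_0=1/2$.
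\end{proof}

\paragraph{Lemmas from statistical learning theory.} We use two standard results.

\begin{lemma}[{\cite[Theorem 3.3 and Lemma 5.7]{mohri}}]\label{lem:uc}
Let the loss be $1$-Lipschitz with values in $[0,1]$. With probability at least
$1-\delta$ over an i.i.d.\ sample, every function in a class with empirical Rademacher
complexity $\mathfrak R_S$ satisfies
$|\cR-\hR|\le2\mathfrak R_S+3\sqrt{\log(4/\delta)/(2m)}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4.1.1]{tropp}}]\label{lem:tropp}
For Hermitian $m\times m$ matrices $A_i$ and independent uniform signs $\sigma_i$,
$\EE\|\sum_i\sigma_iA_i\|_\infty\le\sqrt{2\|\sum_iA_i^2\|_\infty\log(2m)}$.
\end{lemma}

\section{Basics on Quantum Combs}\label{app:comb}

Every sequential comb with finite-dimensional wires is realized by a sequence of
isometries linked by a finite-dimensional memory, which is discarded at the
end~\cite{cdp}. We may purify its input state and extend the isometries to unitaries. An
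observable $O$ with $\|O\|_\infty\le1$ is the mean of the two-outcome measurement
$(I\pm O)/2$, whose outcome the last block can write on the first qubit. So the outputs
of combs, with any fixed input state and any such observable, are exactly the functions
\eqref{eq:model} with $r$ finite. By padding, we may take $r$ as large as we wish.

\begin{proof}[Proof of Proposition~\ref{prop:span}]
(a) Add $Q$ registers $\CC^d$ in the state $\ket0$. Consider the competitor that swaps
the $t$-th of them with the slot register before slot $t$. After $t$ slots, its state on
example $i$ is
$\ket{\phi_i}\otimes V_1(\bx_i)\ket0\otimes\dots\otimes V_t(\bx_i)\ket0$, up to the order
of the factors and the unused registers. Since
$\langle\phi_i|\phi_j\rangle=1-\eps^2+\eps^2\delta_{ij}$, the matrix
$mG'_t-\eps^2I$ is $1-\eps^2$ times a Gram matrix. Hence $G'_t\succeq(\eps^2/m)I$. The
last claim follows from
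$\|\ket{\phi_i}\bra{\phi_i}-\ket0\bra0\|_1=2\eps$.

(b) Let $\chi_{\bm k}\in\CC^m$ have entries $e^{-i\bm k\cdot\bx_i}/\sqrt m$. Let the
vector $\bm L_t$ count the uploads of each feature in the first $t$ slots. For any
competitor, the rows of $\Phi'_t$ are linear combinations of the $\chi_{\bm k}^\dagger$
with $0\le\bm k\le\bm L_t$. So the range of $\Pi_t$ lies in the span of these
$\chi_{\bm k}$, and its dimension is at most $R$.

Consider the competitor that prepares a uniform superposition over
$\bm k\in\{0,\dots,L\}^D$. It feeds $\ket1$ to the first $k_j$ uploads of feature $j$,
and $\ket0$ to the others. With the minimum taken entrywise,
\[
G'_t=\frac1R\sum_{\bm k}\chi_{\min(\bm k,\bm L_t)}\chi_{\min(\bm k,\bm L_t)}^\dagger
\succeq\frac1R\sum_{\bm k\le\bm L_t}\chi_{\bm k}\chi_{\bm k}^\dagger\succeq\frac cR\Pi_t .
\]
The last step holds because the Gram matrix of any subfamily of the $\chi_{\bm k}$ is at
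least $cI$.
\end{proof}

Up to a fixed isometry, the final state of this last circuit is
$R^{-1/2}\sum_{\bm k}e^{i\bm k\cdot\bx}\ket{\bm k}$. These states are orthogonal on the
grid $\frac{2\pi}{L+1}\{0,\dots,L\}^D$. Combs therefore realize every labeling of that
grid.

\section{Proof of Main Theorems}\label{app:main}

\paragraph{Backpropagation.} Fix the blocks $U$. Let $\cV_t$ be the linear map that
applies $V_t(\bx_i)$ to the $i$-th column of a matrix. It preserves
$\langle\cdot,\cdot\rangle$, and $\Phi_{t+1}=\cV_{t+1}\Psi_t$. Put
\[
h(\Phi)=\log\det(I+\Phi^\dagger\Phi/\lambda),\qquad W_t=(G_t+\lambda I)^{-1}.
\]
For an $n\times m$ matrix $\Psi$ with columns $\Psi e_i$, define the remaining cost by
\[
C_Q(\Psi)=\frac1m\sum_i\ell\big(m\langle\Psi e_i,\cM\Psi e_i\rangle,y_i\big),\qquad
\tilde C_t(\Phi)=C_t(U_t\Phi)-\mu h(\Phi),\qquad
C_{t-1}(\Psi)=\tilde C_t(\cV_t\Psi).
\]
Then $F(U)=C_t(\Psi_t)-\mu\sum_{u=1}^th(\Phi_u)$ for each $t$. Define $\Lambda_t$ so that
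the derivative of $C_t$ at $\Psi_t$ is $2\re\langle\Lambda_t,\cdot\rangle$. Define
$\tilde\Lambda_t$ in the same way from $\tilde C_t$ at $\Phi_t$. The chain rule gives
\begin{equation}\label{eq:back}
\cV_t\Lambda_{t-1}=\tilde\Lambda_t=U_t^\dagger\Lambda_t-\mu\Phi_tW_t,\qquad1\le t\le Q .
\end{equation}
Let $\Gamma_t$ be the Hermitian part of $\Psi_t^+\Lambda_t$. Let $\ell'_i$ be the
derivative of the loss at the current output on example $i$. For a matrix $\Xi$ with $m$
columns on which $\cM$ acts, put
\[
\cL(\Xi)=\sum_i\ell'_i\,\langle\Xi e_i,\cM\Xi e_i\rangle,
\qquad\text{so that}\qquad|\cL(\Xi)|\le\|\Xi\|_2^2 .
\]
We have $\langle\Psi_Q,\Lambda_Q\rangle=\cL(\Psi_Q)$. By \eqref{eq:back},
$\langle\Psi_{t-1},\Lambda_{t-1}\rangle=\langle\Psi_t,\Lambda_t\rangle-\mu\tr[G_tW_t]$.
Since $G_0\Psi_0^+=\Psi_0^\dagger$ and $\tr[G_tW_t]\le R$, it follows that
\begin{equation}\label{eq:p0}
\tr[\Gamma_0G_0]=\re\langle\Psi_0,\Lambda_0\rangle
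=\cL(\Psi_Q)-\mu\sum_{t=1}^Q\tr[G_tW_t]\ge\cL(\Psi_Q)-\eps .
\end{equation}

Call layer $t$ \emph{full} if $G_t\succeq\lambda\Pi_t$. The current circuit is itself a
competitor, so the range of $G_t$ always lies in that of $\Pi_t$. At a full layer,
therefore, $\Psi_t^+\Psi_t=\Phi_t^+\Phi_t=\Pi_t$ and $G_t^+\preceq I/\lambda$.

\begin{lemma}[Testing a competitor]\label{lem:test}
Assume the hypotheses of Theorem~\ref{thm:land}, including
$\nabla^2F(U)\succeq-\gamma I$. Fix a competitor, and put $p_t=\tr[\Gamma_tG'_t]$ and
$\eps_1=\eps/(Q+1)$. Suppose that layer $t$ is full.
\begin{itemize}
\item[(i)] If $t<Q$ and layer $t+1$ is full, then
$p_{t+1}-p_t-\mu\tr[W_{t+1}G'_{t+1}]\ge-\eps_1$.
\item[(ii)] If $t<Q$, then $2-p_t-\mu\tr[W_{t+1}G'_{t+1}]\ge-\eps_1$.
\item[(iii)] If $t=Q$, then $\cL(\Psi'_Q)-p_Q\ge-\eps_1$.
\end{itemize}
\end{lemma}
\begin{proof}
The columns of $\Psi_t$ span a space of dimension at most $R$. Each vector in
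$\CC^d\otimes\CC^r$ involves at most $d$ ancilla dimensions. Since $r>dR$, some unit
vector $\ket\perp\in\CC^r$ is unused by every column. Let
$Y=I\otimes\ket\perp:\CC^d\to\CC^n$. The encoding gates do not act on the ancilla, so
$Y^\dagger\Psi_t=0$ and, for $t<Q$, also $Y^\dagger\Phi_{t+1}=0$.

For a basis vector $\ket a$ of the competitor's ancilla, put
$\Xi=(I\otimes\bra a)\Psi'_t$. For $t<Q$ put
$\tilde\Xi=\cV_{t+1}\Xi=(I\otimes\bra a)\Phi'_{t+1}$. These $d\times m$ matrices depend
on $a$ and satisfy
\begin{equation}\label{eq:sum}
\sum_a\Xi^\dagger\Xi=G'_t,\qquad\sum_a\tilde\Xi^\dagger\tilde\Xi=G'_{t+1}.
\end{equation}
In particular, $\Xi\Pi_t=\Xi$ and $\tilde\Xi\Pi_{t+1}=\tilde\Xi$. Set $A=\Xi\Psi_t^+$.
Then $A\Psi_t=\Xi$, $AY=0$ and $\sum_a\|A\|_2^2=\tr[G'_tG_t^+]\le1/\lambda$. For a phase
$\zeta$, the anti-Hermitian matrix $X=\zeta YA-\bar\zeta A^\dagger Y^\dagger$ has
$\|X\|_2^2=2\|A\|_2^2$, and
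\begin{equation}\label{eq:inject}
e^{sX}\Psi_t=\Psi_t+s\zeta Y\Xi-\tfrac{s^2}2A^\dagger\Xi+\cO(s^3).
\end{equation}
Moreover, by the definition of $\Gamma_t$,
\begin{equation}\label{eq:gamma}
\re\langle\Lambda_t,A^\dagger\Xi\rangle=\tr[\Gamma_t\Xi^\dagger\Xi].
\end{equation}

In each case we perturb the blocks, compute the coefficient $q_a$ of $s^2$ in $F$, and
sum over $a$. The squared norms of the generators will sum to at most $4/\lambda$. The
assumption on the Hessian then gives
\begin{equation}\label{eq:q}
\sum_aq_a\ge-\frac\gamma2\cdot\frac4\lambda=-\eps_1 .
\end{equation}

(i) Take $\zeta=1$. Let $\tilde A=\tilde\Xi\Phi_{t+1}^+$ and
$\tilde X=\tilde A^\dagger Y^\dagger-Y\tilde A$. As above,
$\tilde A\Phi_{t+1}=\tilde\Xi$, $\tilde AY=0$ and
$\sum_a\|\tilde X\|_2^2\le2/\lambda$. Replace $U_t$ by $e^{sX}U_t$. Replace $U_{t+1}$ by
$U_{t+1}e^{s\tilde X}$, which corresponds to the generator
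$U_{t+1}\tilde XU_{t+1}^\dagger$. Using $\tilde X\Phi_{t+1}=-Y\tilde\Xi$ and
$\tilde XY\tilde\Xi=\tilde A^\dagger\tilde\Xi$, we get
\[
e^{s\tilde X}\cV_{t+1}(e^{sX}\Psi_t)=\Phi_{t+1}
+\tfrac{s^2}2\big(\tilde A^\dagger\tilde\Xi-\cV_{t+1}(A^\dagger\Xi)\big)+\cO(s^3).
\]
The function $h$ is invariant under left multiplication by unitaries. So the perturbed
objective is a constant plus $\tilde C_{t+1}$ of this matrix. By \eqref{eq:back},
$\Phi_{t+1}^+\tilde\Lambda_{t+1}=\Psi_{t+1}^+\Lambda_{t+1}-\mu\Pi_{t+1}W_{t+1}$. Hence
\[
q_a=\re\langle\tilde\Lambda_{t+1},\tilde A^\dagger\tilde\Xi\rangle
-\re\langle\Lambda_t,A^\dagger\Xi\rangle
=\tr[(\Gamma_{t+1}-\mu W_{t+1})\tilde\Xi^\dagger\tilde\Xi]-\tr[\Gamma_t\Xi^\dagger\Xi].
\]
Now (i) follows from \eqref{eq:sum} and \eqref{eq:q}.

(ii) Perturb only $U_t$, and let $q_a$ be the average of the coefficients for $\zeta=1$
and $\zeta=i$. Let $b_a$ be the coefficient of $|z|^2$ in the expansion of
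$C_t(\Psi_t+zY\Xi)$ in a complex variable $z$. Averaging removes the terms in $z^2$ and
$\bar z^2$. So \eqref{eq:inject} and \eqref{eq:gamma} give
$q_a=b_a-\tr[\Gamma_t\Xi^\dagger\Xi]$.

To bound $b_a$, note that each later matrix of states changes by $z\Theta$ for some
$\Theta$ with $\|\Theta\|_2=\|\Xi\|_2$. If a final unit state $\psi$ changes by $zu$,
then the coefficient of $|z|^2$ in its loss is
$\ell'\langle u,\cM u\rangle+\ell''|\langle\psi,\cM u\rangle|^2\le2\|u\|^2$. The loss
thus contributes at most $2\|\Xi\|_2^2$ to $b_a$. For $j>t$, the coefficient of $|z|^2$
in $h(\Phi_j+z\Theta)$ is
\[
\tr[W_j\Theta^\dagger\Theta]-\tr[W_j\Phi_j^\dagger\Theta W_j\Theta^\dagger\Phi_j]
=\tr\big[\Theta W_j\Theta^\dagger(I-\Phi_jW_j\Phi_j^\dagger)\big]\ge0,
\]
because $\Phi_jW_j\Phi_j^\dagger\preceq I$. For $j=t+1$ we have $\Theta=Y\tilde\Xi$ and
$\Phi_{t+1}^\dagger\Theta=0$, so the coefficient equals
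$\tr[W_{t+1}\tilde\Xi^\dagger\tilde\Xi]$. Therefore
$b_a\le2\|\Xi\|_2^2-\mu\tr[W_{t+1}\tilde\Xi^\dagger\tilde\Xi]$. Summing over $a$ proves
(ii).

(iii) Perturb only $U_Q$, with $\zeta=1$. The observable does not act on the ancilla, so
$Y^\dagger\cM\Psi_Q=0$ and the outputs do not change to first order. Hence
$q_a=\cL(\Xi)-\tr[\Gamma_Q\Xi^\dagger\Xi]$. Summing over $a$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
We first show by induction that every layer is full, using the competitor with
$G'_t\succeq\kappa\Pi_t$. All circuits share their inputs, so
$G_0=G'_0\succeq\lambda\Pi_0$. Suppose layers $0,\dots,t$ are full and $t<Q$. By
\eqref{eq:p0} and Lemma~\ref{lem:test}(i), $p_t\ge-1-\eps-t\eps_1$. Part (ii) then gives
\[
\mu\tr[W_{t+1}G'_{t+1}]\le3+\eps+(t+1)\eps_1\le5 .
\]
If layer $t+1$ were not full, $G_{t+1}$ would have a unit eigenvector $u$ in the range of
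$\Pi_{t+1}$ with eigenvalue less than $\lambda$. Then
\[
\mu\tr[W_{t+1}G'_{t+1}]>\frac{\mu\,u^\dagger G'_{t+1}u}{2\lambda}
\ge\frac{\mu\kappa}{2\lambda}=5,
\]
a contradiction. So every layer is full.

Now take any competitor $U'$. Adding part (i) for all $t<Q$ to part (iii), and using
\eqref{eq:p0}, we obtain $\cL(\Psi'_Q)\ge p_0-\eps\ge\cL(\Psi_Q)-2\eps$. By convexity of
the loss,
\[
\hR_\phi(U')-\hR_\phi(U)\ge\cL(\Psi'_Q)-\cL(\Psi_Q)\ge-2\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the tagged case take $(R,\kappa)=(m,\eps^2/m)$, by Proposition~\ref{prop:span}(a). In
both cases $R<n$. The values of $g$ lie in an interval of length
$D_g=1+\eps\log(1+1/\lambda)$. Given $J$, use \eqref{eq:hyper} and set
\[
N=\Big\lceil\frac{8D_g}{\beta\Delta}\Big\rceil,\qquad
T=JN\lceil\log_2(1/\delta)\rceil,\qquad B=144n^3T^2 .
\]
Then $1/w=2^{15}J^3\sqrt K$ is bounded by a fixed polynomial in $J,n,Q,D_g$ and
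$\log(2/\delta)$. The numbers $\beta$ and $\gamma_1$ do not depend on $J$ or $B$, and
$n,Q,D_g\le\beta$. So the conditions $J\ge\beta/\gamma_1$ and
$(1+\gamma_1/\beta)^J\ge1/w$ hold for some
\[
J=\cO\Big(\frac\beta{\gamma_1}\log\frac{\beta\log(2/\delta)}{\gamma_1}\Big).
\]
All parameters then have the stated polynomial bounds.

Each step has length at most $2$ and each perturbation has length at most $1$. Hence all
iterates satisfy $\|\bt\|\le3T=\sqrt B/(4n^{3/2})$. Call $\bt$ \emph{good} if
$\hR_\phi(\bt)\le\inf_{U'}\hR_\phi(U')+2\eps$. By Theorem~\ref{thm:land} and
Lemmas~\ref{lem:transfer} and~\ref{lem:escape}, a round that starts at a point that is
not good lowers $g$ by at least $\beta\Delta/4$ in conditional expectation.

Consider $N$ consecutive rounds and condition on the past. Let $\tau\le N$ be the number
of these rounds before the first one that starts at a good point, with $\tau=N$ if there
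is none. Summing the expected decreases gives $(\beta\Delta/4)\EE\tau\le D_g$. So
$\tau=N$ has probability at most $1/2$. The run contains
$\lceil\log_2(1/\delta)\rceil$ such groups of rounds, and thus visits a good point with
probability at least $1-\delta$.

Removing the tags from that point and from the competitor costs at most $4\eps$. The
final selection costs at most $\eps$. The total error is $7\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
The set of final Gram matrices of combs is convex. Indeed, the first block can prepare a
superposition of two circuits on orthogonal ancilla subspaces. Let $G_*$ maximize
$\log\det(G+I/m)$ over the closure of this set, and put $\Sigma=G_*+I/m$. The first-order
condition gives, for the Gram matrix $G$ of every comb,
\[
\tr[G\Sigma^{-1}]\le\tr[G_*\Sigma^{-1}]\le\cN_S .
\]
Let $\Omega=(I+\Sigma^{-1}/\cN_S)^{-1}$. Then $\tr[G\Omega^{-1}]\le2$. Also
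$\Omega\preceq I$ and $\Omega\preceq\cN_S\Sigma$. Every diagonal entry of $G_*$ is $1/m$,
so $\Omega_{ii}\le2\cN_S/m$. With $D_\sigma=\mathrm{diag}(\sigma_i)$, every comb
satisfies
\[
\frac1m\sum_i\sigma_if(\cC,\bx_i)=\tr[\cM\Psi_QD_\sigma\Psi_Q^\dagger]
\le\|\Psi_Q\Omega^{-1/2}\|_2^2\,\|\Omega^{1/2}D_\sigma\Omega^{1/2}\|_\infty
\le2\,\|\Omega^{1/2}D_\sigma\Omega^{1/2}\|_\infty .
\]
The right side does not depend on the comb. The matrices
$A_i=\Omega^{1/2}e_ie_i^\dagger\Omega^{1/2}$ satisfy
$\sum_iA_i^2=\sum_i\Omega_{ii}A_i\preceq(2\cN_S/m)I$. Lemma~\ref{lem:tropp} now gives
the upper bound.

For the lower bound, fix a comb with $n\ge m$ and write $\Psi_Q=OG^{1/2}$ with $O$ an
isometry. Measuring the observable $OD_\sigma O^\dagger$ gives outputs
$m(G^{1/2}D_\sigma G^{1/2})_{ii}$. Hence
\[
\mathfrak R_S\ge\sum_i\big((G^{1/2})_{ii}\big)^2\ge\frac{(\tr G^{1/2})^2}m
\ge\frac4{m^2}\big(\tr[G(G+I/m)^{-1}]\big)^2 .
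\]
The last step uses $u/(u+1/m)\le\sqrt{mu}/2$ for $u\ge0$. Taking the supremum over combs
completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
By Theorem~\ref{thm:rad} and Lemma~\ref{lem:uc}, with probability at least $1-\delta$
every comb has $|\cR-\hR|\le\mathcal G$. The trained network is a comb. The claim follows
by a union bound with Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for the Analytical Examples}\label{app:examples}

Let $E_0,E_1$ project the slot qubit onto $\ket0,\ket1$. Then $\cM=E_0-E_1$, and an
encoding gate is $E_0+e^{ix}E_1$.

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Write $z_t=e^{ix^{(t)}}\in\{\pm1\}$. To get risk zero, prepare $\ket+$, keep it in the
ancilla during the second slot, and apply a Hadamard gate at the end.

Let $p(z)=\|E_1\psi(z)\|^2$. A positive example has loss $p$ and a negative one has loss
$1-p$. With $z$ uniform on $\{\pm1\}^3$,
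\[
\hR=\tfrac13+\tfrac13\,\EE_z[(1+3z_1z_3)\,p(z)].
\]
The identity blocks have $p=0$. For general blocks, put
$v_t=E_1U_{t-1}\cdots U_0\ket0$ for $t=1,\dots,4$. Replacing the encoding gates by the
identity one at a time gives
\[
E_1\psi(z)=v_4+E_1\big[(z_3-1)U_3v_3+(z_2-1)U_3V_3U_2v_2+(z_1-1)U_3V_3U_2V_2U_1v_1\big].
\]
Keep the vectors $v_t$ and replace the displayed blocks by $I$. The result is
\[
u(z)=(v_4-v_3)+z_3(v_3-v_2)+z_2z_3(v_2-v_1)+z_1z_2z_3\,v_1 .
\]
Let $s^2=\EE\|u\|^2$, which is the sum of the squared norms of these four coefficients.
Then $\|v_t\|\le\sqrt t\,s$. If $\max_t\|U_t-I\|_\infty\le1/300$, it follows that
\[
\|E_1\psi(z)-u(z)\|\le\tfrac6{300}\big(\|v_1\|+\|v_2\|+\|v_3\|\big)\le s/10 .
\]
Therefore $\EE\,\big|p-\|u\|^2\big|\le0.21s^2$. No product of two of the four monomials
in $u$ equals $z_1z_3$, so $\EE[z_1z_3\|u\|^2]=0$. We conclude that
$\EE[(1+3z_1z_3)p]\ge s^2-4(0.21)s^2\ge0$.
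\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Write $\psi(x)=\sum_{k=0}^Qe^{ikx}w_k$. Since $y_j=e^{iQx_j}$, averaging over the sample
keeps only the frequencies $\pm Q$ of the output. Hence
\[
\hR=\tfrac12-\re\langle w_0,\cM w_Q\rangle .
\]
Both $w_0$ and $w_Q$ have the form $w=U_QEU_{Q-1}\cdots EU_0\ket0$, with $E=E_0$ and
$E=E_1$ respectively. As a multilinear function of the blocks, $w$ has derivative
$\mathrm Dw[\dot U]=\sum_tA_t\dot U_tb_t$. Here $A_t=U_QE\cdots U_{t+1}E$ and
$b_t=EU_{t-1}\cdots EU_0\ket0$. For independent Haar blocks, $A_t$ and $b_t$ are
independent, with $\EE\|A_t\|_2^2=n2^{t-Q}$ and $\EE\|b_t\|^2=2^{-t}$. Thus
\[
\EE\|w\|^2=2^{-Q},\qquad\EE\|\mathrm Dw\|^2\le(Q+1)n2^{-Q}.
\]

Let $a=2^{-Q/4}$ and $\bar\bt_j=\bt_0+\sum_{k<j}\bm\xi_k$. For each $j$, the blocks
$U_t(\bar\bt_j)$ are independent and Haar distributed. By Markov's inequality, the norms
of $w_0,w_Q,\mathrm Dw_0,\mathrm Dw_Q$ are at most $a$ at every $\bar\bt_j$ with
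$j\le T$, except with probability
\[
(T+1)\cdot2(Q+2)n2^{-Q/2}\le2^{-Q/4}.
\]
Assume that these bounds hold. By multilinearity, the four norms are at most $2a$ at any
unitary blocks within distance $a/(Q+1)$ of $U(\bar\bt_j)$. The map $\bt\mapsto U(\bt)$
is $n$-Lipschitz, because
$\|\partial_{\bm v}U_t\|_2\le\sum_{b,P}|v_{t,b,P}|/\sqrt B\le n\|\bm v_t\|$. At such
blocks, therefore, $\|\nabla_{\bt}\hR\|\le8na^2$ and $\hR\ge\frac12-4a^2$. By induction
on $j\le T$,
\[
\|U(\bt_j)-U(\bar\bt_j)\|\le n\|\bt_j-\bar\bt_j\|\le8n^2a^2\sum_{k<j}\eta_k\le\frac a{Q+1}.
\]
So the bound on the risk holds at every iterate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
This is the random access code argument of~\cite{nayak}. Let $k$ be a power of two. An
input consists of bits $a_1,\dots,a_k$, followed by the $\log_2k$ bits of an index $b$.
Each bit is uploaded once, as the angle $0$ or $\pi$, and the label is $(-1)^{a_b}$. Let
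$S$ contain all $m=k2^k$ inputs. A comb that reads and stores every bit has risk zero.

In any circuit, the state $\mathsf S$ after $k$ slots depends only on $a$. The rest of
the circuit is a measurement that depends only on $b$. Let $\eps_b$ be its probability of
error for uniform $a$, so that the mean of the $\eps_b$ is at most $\eps$. Independence
of the bits, data processing, Fano's inequality and the concavity of $H_2$ give
\[
\log_2n\ge I(a:\mathsf S)\ge\sum_bI(a_b:\mathsf S)\ge\sum_b(1-H_2(\eps_b))
\ge k(1-H_2(\eps)).
\]
Finally, $k=\log_2m-\log_2k\ge\log_2m-\log_2\log_2m$.
\end{proof}

\end{document}
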